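# Weight Averaging Makes Overfitted ReLU Networks Minimax Optimal under Covariate Shift in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the weights of trained networks often generalizes better out of distribution (OOD) than averaging their outputs. The leading explanation prescribes, in a bilinear model, which features each network learns. It does not say whether the gap arises when deep nonlinear networks are actually trained, or how large it can be.

We study ReLU networks of any fixed depth, trained by gradient descent to zero squared loss in the infinite-width kernel regime. The $n$ inputs have a density bounded above and below on a sphere of fixed dimension $d\ge2$. The labels carry Gaussian noise, and the target has Sobolev smoothness $d/2+\gamma$ with $0<\gamma<2$. Suppose that the Gaussian initializations of the networks have correlation $\rho$. We prove that the truncated squared risk of their weight average, in the worst case over targets and test input distributions, has the exact order
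$$\min\big\{1,\ (1-\rho)^{\gamma}+n^{-1}(1-\rho)^{-d/2}\big\}.$$
With $\rho$ tuned, the midpoint of **two** overfitted networks attains the minimax rate $n^{-2\gamma/(2\gamma+d)}$. Any ensemble whose prediction lies between those of its members keeps a constant risk, however many members and samples it has.

The same analysis shows that, in noisy binary classification, the weight average corrects errors shared by all its members with probability bounded away from zero. It also gives guarantees for independent initializations, and for a shared random backbone with independent heads.

## 1 Introduction

A deployed model rarely meets the distribution on which it was trained, and combining several models is among the most reliable remedies. Given networks $f_{\theta^1},\dots,f_{\theta^M}$, an output space ensemble (OSE) combines their predictions. A weight space ensemble (WSE) evaluates one network at the averaged parameters. Experiments repeatedly favor the WSE under distribution shift (Wortsman et al., 2022a,b; Ramé et al., 2022).

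Lin et al. (2024) explain this with a bilinear model, in which averaging weights amplifies the features shared by the members. The WSE then wins if invariant features are shared sufficiently more often than spurious ones. In their analysis the learned features are assumed, and the sharing condition is conjectured. Appendix A discusses further work.

**Errors that every model makes.** Lin et al. also report a "FalseFalseTrue" phenomenon: the WSE is often right where both members are wrong. Their mechanism requires the members to prefer different wrong classes, and it helps an OSE as well. Ramé et al. (2024) observe something that combining outputs cannot do. Weight averaging reduces the memorization of corrupted labels, which prediction ensembling retains. We therefore ask whether averaging weights can remove an error on which all members agree, and how much of it.

**From inconsistent to optimal.** We answer this for deep ReLU networks in the kernel regime, with noisy labels and fully supported inputs on a sphere of fixed dimension. Here all members converge to the *same* interpolating function, whose risk does not vanish. Their weights differ, however, and averaging them smooths this common function. The smoothing removes enough of the memorized noise to make the WSE minimax optimal over all covariate shifts, with no logarithmic loss.

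**Other sources of diversity.** Our main theorem uses correlated initializations. The effect also appears between independently trained networks, and between networks that differ only in their initial heads.

Our contributions, in this setting, are as follows.

- We determine the worst-case OOD risk of the uniform WSE up to constants, for every correlation and every $M\ge2$ (Theorem 1). Its ratio to the risk of an OSE can be as small as $n^{-2\gamma/(2\gamma+d)}$.
- We prove a FalseFalseTrue phenomenon for two classes, where an OSE cannot have one (Corollary 1).
- We show that the WSE discards spurious features of sufficiently high degree, with one training environment and no assumption on what the members learn (Proposition 1 and Corollary 2).
- We obtain the minimax rate from independent initializations when $\gamma\le1$, and arbitrarily small risk from independent heads (Section 4).

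## 2 Understanding Weight Averaging via a Memorized Label

This section gives intuition only.

**How a label is memorized.** A wide ReLU network fits a noisy label at $x_i$ with a term that locally resembles the cone $-|x-x_i|$. The tip is formed by the neurons whose activation boundaries pass near $x_i$. Two runs with slightly different initial weights build the same cone from different neurons, so averaging their outputs leaves it intact.

**What averaging does.** In the averaged network, each run's update acts on neurons whose boundaries have moved by a small random distance $h$. The boundaries no longer meet at $x_i$, and the cone becomes roughly $-\sqrt{|x-x_i|^2+h^2}$. Structure at scales above $h$ survives, while the labels of about $nh^d$ nearby samples are blended.

**Where the difficulty lies.** The coefficients of the cones come from inverting an ill-conditioned kernel matrix without regularization. Random inputs also have holes and nearly coincident pairs. We must show that the blended labels nevertheless receive weights as evenly spread as those of an ordinary local average.

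## 3 Analysis of Weight Averaging in Deep ReLU Networks

### 3.1 Theoretical Settings

**Notation.** Let $\mathbb S$ be the unit sphere in $\mathbb R^{d+1}$, where $d\ge2$. Integrals and $\|\cdot\|_2$ refer to its uniform probability measure. Let $\Pi_q$ project onto the spherical harmonics of degree $q$. We write $\langle q\rangle=1+q$ and $\|f\|_{H^s}^2=\sum_q\langle q\rangle^{2s}\|\Pi_qf\|_2^2$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $d,L,\gamma,B,p_0$ and the noise parameters introduced below.

**Definition 1 (Data generation process).** The $n\ge2$ pairs $(x_i,y_i)$ are i.i.d. The input density takes values in $[p_0,1/p_0]$, and
$$y_i=f^*(x_i)+\xi_i,\qquad \mathbb E[\xi_i\mid x_i]=0,\qquad \mathbb E[\xi_i^2\mid x_i]\le\sigma^2.$$
The target satisfies $\|f^*\|_{H^{d/2+\gamma}}\le B$, where $0<\gamma<2$.

**Definition 2 (Individual models).** A network of depth $L\ge2$ and width $N$ has parameters $\theta=(W^1,\dots,W^L)$ and computes
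$$z^0=\frac{(x,1)}{\sqrt2},\qquad z^\ell=\sqrt{\tfrac2N}\,\mathrm{ReLU}(W^\ell z^{\ell-1}),\qquad F_\theta(x)=W^Lz^{L-1},\qquad f_\theta=\omega F_\theta.$$
The output scale satisfies $\omega\to0$ and $\omega\sqrt N\to\infty$ as $N\to\infty$. Model $m\in\{1,\dots,M\}$ starts at
$$\theta_0^m=\sqrt\rho\,\vartheta+\sqrt{1-\rho}\,\vartheta^m,\qquad 0\le\rho\le1,$$
where $\vartheta,\vartheta^1,\dots,\vartheta^M$ are independent standard Gaussian vectors. All layers are trained by gradient descent on $\frac12\sum_i(f_\theta(x_i)-y_i)^2$, with step $1/(nL\omega^2)$ and $\mathrm{ReLU}'(0)=0$. The limit of the iterates is $\theta^m$. If there is no limit, we put $\theta^m=\theta_0^m$.

**Definition 3 (Ensembles).** An OSE is any predictor satisfying
$$\min_m f_{\theta^m}(x)\le f_{\rm ose}(x)\le\max_m f_{\theta^m}(x)\quad\text{for all }x.$$
This includes means, medians and input-dependent convex combinations. For positive $\lambda_m$ summing to one, the WSE is $f_{\rm wse}=f_{\sum_m\lambda_m\theta^m}$. It is *uniform* if $\lambda_m=1/M$.

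For a test distribution $Q$ on $\mathbb S$, define
$$\mathcal R_Q(f)=\lim_{N\to\infty}\mathbb E\int\min\{1,(f(x)-f^*(x))^2\}\,dQ(x),\qquad \mathcal R_{\rm ood}(f)=\sup_{f^*}\sup_Q\mathcal R_Q(f).$$
The expectation is over the data and the initializations. The distribution $Q$ need not have a density. The limit exists by Proposition 2 and bounded convergence. Statements about predictions refer to their infinite-width limits.

The lower bound for the OSE uses the following condition.

**Assumption 1 (Nondegenerate noise).** There is $\sigma_0>0$ such that $\mathbb E[\min\{1,(\xi_i-a)^2\}\mid x_i]\ge\sigma_0^2$ for every $a\in\mathbb R$.

### 3.2 Theoretical Results

We begin with four training points, chosen in the spirit of the model of Lin et al.

**Example 1 (Shape and texture).** Let $e_{+1},e_{-1}$ be an orthonormal basis of $\mathbb R^2$. Class $y=\pm1$ has the two training inputs $(\sqrt a\,y,\ \pm\sqrt{1-a}\,e_y)$. The first coordinate is a weak invariant feature. The others form a strong spurious texture, whose axis reveals the class. A test input of class $y$ is $(\sqrt a\,y,\ \sqrt{1-a}\,e)$ for a unit vector $e$.

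**Proposition 1 (Illustrative example).** Let $\rho=0$ and let $a>0$ be small enough, depending on $L$. When the textures are swapped, that is, $e=e_{-y}$, every member and every OSE misclassifies both classes. If $M>(2^{L-1}L/a)^2$, the uniform WSE classifies both classes correctly for every $e$.

For general data, we use the arc-cosine functions
$$\kappa_0(t)=\tfrac12+\tfrac1\pi\arcsin t,\qquad \kappa_1(t)=\tfrac1\pi+\int_0^t\kappa_0.$$
For $r\in[0,1]$ and $u=(1+x\cdot x')/2$, define
$$G_0=u,\qquad G_\ell=\kappa_1(rG_{\ell-1}),\qquad k_r(x,x')=\sum_{\ell=1}^LG_{\ell-1}\prod_{i=\ell}^{L-1}r\kappa_0(rG_{i-1}).\tag{1}$$
Then $k=k_1$ is the neural tangent kernel. Put $K=(k(x_i,x_j))_{i,j}$, and let $\hat f=\sum_i(K^{-1}y)_i\,k(\cdot,x_i)$ be the kernel interpolant.

Let $\mu_q(r)$ be the eigenvalue of $k_r$ on harmonics of degree $q$, and put $\mu_q=\mu_q(1)$. We define the filter
$$S_r=\sum_q\beta_q(r)\Pi_q,\qquad \beta_q(r)=\mu_q(r)/\mu_q.$$

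**Proposition 2 (Limits of the two ensembles).** Fix any training set with distinct inputs, and put
$$\varsigma^2=\rho+(1-\rho)\sum_m\lambda_m^2,\qquad r_m=\frac{\rho+(1-\rho)\lambda_m}{\varsigma}.$$
As $N\to\infty$, all runs converge to zero training loss with probability tending to one. For each $x$, in probability,
$$f_{\theta^m}(x)\to\hat f(x),\qquad f_{\rm ose}(x)\to\hat f(x),\qquad f_{\rm wse}(x)\to\varsigma^{L-1}\sum_m\lambda_mS_{r_m}\hat f(x).$$
With $h=\sqrt{1-r}$, the filter satisfies
$$0\le\beta_q(r)\le\min\{1,Ce^{-chq}\},\qquad 1-\beta_q(r)\le Ch^2\langle q\rangle^2.\tag{2}$$

Our main result determines what this filter achieves on noisy random data.

**Theorem 1 (General results for the WSE).** Consider Definitions 1–3, and put $h_m=\sqrt{1-r_m}$.

(a) For every $\rho$, all mixing weights and every $Q$,
$$\mathcal R_Q(f_{\rm wse})^{1/2}\le C\sum_m\lambda_m\Big(h_m^\gamma+(nh_m^d)^{-1/2}\Big).$$

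(b) Suppose that the noise is $\mathcal N(0,\sigma^2)$, independent of the inputs, with $\sigma>0$. For $n\ge C$, every $M\ge2$ and every $\rho\in[0,1)$, the uniform WSE satisfies
$$\mathcal R_{\rm ood}(f_{\rm wse})\asymp\min\Big\{1,\ (1-\rho)^\gamma+\frac1{n(1-\rho)^{d/2}}\Big\}.$$

(c) In the setting of (b), the choice $1-\rho=n^{-2/(2\gamma+d)}$ gives $\mathcal R_{\rm ood}(f_{\rm wse})\le Cn^{-2\gamma/(2\gamma+d)}$. No estimator improves on this by more than a constant factor.

Part (b) describes how much diversity is useful. The worst-case risk vanishes exactly when $n^{-2/d}\ll1-\rho\ll1$. With less diversity the noise survives, and with more the signal is blurred. Using more than two members changes only the constants.

**Intuition of the proof** (full proof in Appendix C.3). The prediction $S_r\hat f(x)$ is a weighted sum $\sum_iw_iy_i$. The main step is to show $\mathbb E|w|^2\le C/(nh^d)$. The weights of isolated inputs are controlled by testing against bump functions. For the other inputs, a leave-one-out formula writes $w_i$, up to constants, as an interpolation residual divided by the distance to the nearest input. A Hardy inequality, valid for every configuration of points, then reduces these weights to the isolated ones.

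### 3.3 What the weight average corrects and the output ensemble cannot

Combining outputs removes none of the memorized noise. The next statement is a pointwise form of known inconsistency results (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023).

**Proposition 3 (General results for the OSE).** Under Definitions 1–3 and Assumption 1, every OSE satisfies $\mathcal R_Q(f_{\rm ose})\ge c$ for all $n$, $M$, $\rho$ and $Q$.

**Corollary 1 (FalseFalseTrue with two classes).** In Definition 1, let $y_i\in\{\pm1\}$ and $\|f^*\|_\infty<1$. Use the uniform WSE with $M\ge2$ and $n^{-2/d}\ll1-\rho\ll1$. Fix any $x$ with $f^*(x)\ne0$. As $n\to\infty$:

- the WSE predicts the Bayes label $\operatorname{sign}f^*(x)$ with probability tending to one;
- with probability bounded away from zero, the WSE predicts the Bayes label while all members predict the opposite label.

The gap is not limited to label noise. It persists with unlimited clean data when a spurious correlation is carried by features of high degree.

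**Corollary 2 (Spurious features of high degree).** Let the inputs follow Definition 1 and let $y_i=f_v(x_i)+f_s(x_i)$. Suppose that the invariant part satisfies $\|f_v\|_{H^{d/2+\gamma}}\le B$. Suppose that the spurious part $f_s$ is smooth, has $\|f_s\|_2\le1$, and contains only degrees $q\ge q_s$, where $q_s\ge C$. For $M\ge2$ there is a choice of $\rho$ with the following property. For every $x$, the limits in probability of the OSE and the uniform WSE satisfy
$$\lim_{n\to\infty}f_{\rm ose}(x)=f_v(x)+f_s(x),\qquad \Big|\lim_{n\to\infty}f_{\rm wse}(x)-f_v(x)\Big|\le C\Big(\frac{\log q_s}{q_s}\Big)^{\gamma}.$$

**Remark.** In this regime, the degree of a feature decides whether it survives averaging. The advantage predicted by Lin et al. can therefore reverse. If the texture in Example 1 is declared invariant and the first coordinate spurious, then on the swapped inputs the OSE is right and the WSE is wrong.

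## 4 Averaging without a Tuned Correlation

One can also start from two unrelated networks and tune only the mixing coefficient, which requires no retraining.

**Corollary 3 (Independent networks).** In Definitions 1–3, let $\rho=0$, $\lambda=(1-t,t)$ with $0<t\le1/2$, and $\gamma\le1$. Then, for every $Q$,
$$\mathcal R_Q(f_{\rm wse})\le C\big(t^{2\gamma}+(nt^d)^{-1}\big).$$
The choice $t\asymp n^{-1/(2\gamma+d)}$ gives the rate in Theorem 1(c).

A common fine-tuning protocol shares the backbone exactly and draws a new head for each run. With a Gaussian backbone, this already separates the two ensembles.

**Theorem 2 (Shared backbone and independent heads).** Change the initialization in Definition 2 as follows. All runs share standard Gaussian matrices $W^1,\dots,W^{L-1}$. Their heads $W^L$ are independent with $\mathcal N(0,\tau^2)$ entries, where $0<\tau\le1$. Under Definition 1 and Assumption 1, the uniform WSE and every OSE satisfy
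$$\limsup_{n\to\infty}\sup_Q\mathcal R_Q(f_{\rm wse})\le C\tau^{2\gamma}+\frac{C_\tau}{M^2},\qquad \liminf_{n\to\infty}\inf_Q\mathcal R_Q(f_{\rm ose})\ge c.$$
Only $C_\tau$ depends on $\tau$, and no constant depends on $M$.

Taking $\tau$ small and then $M$ large makes the first bound arbitrarily small and leaves the second unchanged.

## A Related Works

### A.1 A review of existing results

**Weight and output averaging.** The two ensembles coincide when one linearization describes all members (Wortsman et al., 2022b). The analysis of Ramé et al. (2022) likewise treats the WSE as an approximate OSE. Lin et al. (2024) distinguish the two, and Ramé et al. (2024) adapt their model to explain reduced memorization. Zaman et al. (2023) observe that merging forgets unshared information. Hao et al. (2025) analyze weight interpolation in linear regression. Ito et al. (2026) find that sufficiently wide, independently trained networks can be averaged without permutations.

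**Wide networks.** Proposition 2 builds on kernel-regime training (Jacot et al., 2018; Chizat et al., 2019), the small output scale of Arora et al. (2019), and Gaussian conditioning as in Yang (2019). Tangent kernels between correlated weights, of the type (1), appear in the Langevin analysis of Avidan et al. (2023). The eigenvalue decay of ReLU tangent kernels is due to Bietti and Bach (2021) and Chen and Xu (2021). Our initialization has the shrink-and-perturb form of Ash and Adams (2020).

**Interpolation at random points.** Krieg and Sonnleitner (2024) show that random points attain optimal noiseless Sobolev integration rates. The first step of Lemma 4 uses rank-one updates in the manner of randomly pivoted Cholesky (Epperly and Moreno, 2023). Lemma 3 adapts the maximal-function approach to Hardy inequalities (Hajłasz, 1999).

### A.2 How our results differ

**Difference from explanations based on feature overlap.** Those explanations take the learned features as given. Here all layers of a nonlinear network are trained, and the members may have identical limiting outputs. The gap in risk is polynomial in $n$, and its order is exact. This does not conflict with linearization arguments, because each member is linearized at its own initialization.

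**Difference from benign overfitting.** Haas et al. (2023) obtain interpolants that are optimal up to logarithms by adding spikes to the kernel, and they transfer the construction to activation functions. They also show experimentally that removing the spikes after training recovers the signal. Our members use the ordinary ReLU and overfit harmfully. The optimal predictor is produced by averaging their weights.

## B Discussion of the Setting

The width tends to infinity before $n$ does, and we give no quantitative bound on it. The shared weights are Gaussian, so feature learning and real pre-trained checkpoints are not covered. Dimension and depth are fixed. The test distribution is arbitrary on $\mathbb S$ but does not depend on the sample. The optimal $\rho$ depends on $\gamma$.

Our comparison is between two ways of combining the same interpolating networks. We do not claim that the WSE beats early stopping, ridge regularization or explicit smoothing of the inputs.

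## C Proofs

**Notation for the proofs.** Let $Z_q$ be the kernel of $\Pi_q$, so that $d_q:=Z_q(x,x)\asymp\langle q\rangle^{d-1}$. Let $H$ be the reproducing kernel Hilbert space of $k$, and write $k_x=k(\cdot,x)$. By Lemma 2, $H=H^{(d+1)/2}$ with equivalent norms. In particular, $K$ is invertible when the inputs are distinct.

Put $\epsilon=n^{-1/d}$ and $X=\{x_1,\dots,x_n\}$. For $v\in H$, define
$$w(v)=K^{-1}(v(x_i))_i,\qquad R_Xv=v-\sum_iw_i(v)k_{x_i},$$
$$V(v)=\sum_q\frac{\|\Pi_qv\|_2^2}{\mu_q^2}\min\{\epsilon^d,\epsilon^{-1}\langle q\rangle^{-d-1}\}.$$
Thus $R_X$ is the orthogonal projection onto the functions vanishing on $X$. Also $\langle v,\hat f\rangle_H=\sum_iw_i(v)y_i$ and $V(v)\le C\epsilon^{-1}\|v\|_H^2$. We write $f^\circ=\sum_{\langle q\rangle\le1/\epsilon}\Pi_qf^*$.

Let $S=\sum_q\beta_q\Pi_q$ with $\beta_q\in[0,1]$. Then $Sf(x)=\langle Sk_x,f\rangle_H$ for $f\in H$, and
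$$V(Sk_x)=\sum_qd_q\beta_q^2\min\{\epsilon^d,\epsilon^{-1}\langle q\rangle^{-d-1}\}\le C.\tag{3}$$
If also $1-\beta_q\le Ch^2\langle q\rangle^2$ with $h\le1$, then Cauchy–Schwarz and $0<\gamma<2$ give
$$|Sf(x)-f(x)|^2\le C\|f\|^2_{H^{d/2+\gamma}}\sum_q\frac{\min\{1,h\langle q\rangle\}^4}{\langle q\rangle^{1+2\gamma}}\le Ch^{2\gamma}\|f\|^2_{H^{d/2+\gamma}}.\tag{4}$$

The auxiliary lemmas are proved in C.7, independently of C.1–C.6.

### C.1 Proof of Proposition 1

By symmetry, the label vector is an eigenvector of $K$. Hence the coefficient of $k_{x_i}$ in $\hat f$ is $\alpha y_i$ for some $\alpha>0$. Regard $k_r$ as a function of $u$. At a test input of class $y$,
$$yS_r\hat f(x)=\alpha\sum_\pm\Big[k_r\Big(\frac{1+a\pm b}2\Big)-k_r\Big(\frac{1-a\pm b'}2\Big)\Big],$$
where $b=(1-a)\,e\cdot e_y$ and $b'=(1-a)\,e\cdot e_{-y}$.

For $r=1$ and $e=e_{-y}$, the sum tends to $2k(1/2)-k(0)-k(1)$ as $a\to0$. This is negative by strict convexity, so the members and the OSE are wrong.

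By Proposition 2, the WSE is a positive multiple of $S_r\hat f$ with $r=M^{-1/2}$. Expand $k_r=\sum_jc_j(r)u^j$. The term $\ell=1$ of (1) gives $c_1(r)\ge(r/2)^{L-1}$. Lemma 2 and $k(1)=L$ give $\sum_{j\ge2}c_j(r)\le Lr^L$. The constant terms cancel, so the sum is at least $2a(r/2)^{L-1}-2Lr^L>0$. ∎

### C.2 Proof of Proposition 2

Fix a run. Let $J$ be the Jacobian of $(F_\theta(x_i))_i$ at $\theta_0$, let $\chi_t=\omega(\theta_t-\theta_0)$, and let $e_t=(f_{\theta_t}(x_i)-y_i)_i$. Lemma 1(a) gives $JJ^\top\to K$ and $e_0\to-y$.

For fixed $A$, the ball $|\chi|\le A$ has radius $A/\omega=o(\sqrt N)$ in parameter space. By Lemma 1(b), the Jacobian is $J+o_P(1)$ uniformly on this ball. The increment of a ReLU network along a segment is the integral of its backpropagated gradient. Hence, inside the ball and with $\eta=1/(nL)$,
$$\chi_{t+1}-\chi_t=-\eta(J+o_P(1))^\top e_t,\qquad e_{t+1}=(I-\eta K+o_P(1))e_t.$$

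Since $K\succ0$ and $\operatorname{tr}K=nL$, the residuals decay geometrically. The total length of the path is therefore bounded independently of $A$. For $A$ large, induction shows that, with probability tending to one, the iterates stay in the ball and converge with zero residual.

Put $\alpha=-\eta\sum_te_t$. Summing the two recursions gives $\chi_\infty=J^\top\alpha+o_P(1)$ and $K\alpha=y+o_P(1)$. Thus
$$\omega(\theta^m-\theta_0^m)=\sum_i(K^{-1}y)_i\nabla F_{\theta_0^m}(x_i)+o_P(1).\tag{5}$$
Linearizing at $\theta_0^m$ gives $f_{\theta^m}(x)\to\hat f(x)$. Every OSE has the same limit.

Let $\bar\theta_0=\sum_m\lambda_m\theta_0^m$. The vector $\bar\theta_0/\varsigma$ is standard Gaussian and has coordinatewise correlation $r_m$ with $\theta_0^m$. By Lemma 1(b) at $\bar\theta_0$ and by (5),
$$f_{\rm wse}(x)=\sum_m\lambda_m\sum_i(K^{-1}y)_i\big\langle\nabla F_{\bar\theta_0}(x),\nabla F_{\theta_0^m}(x_i)\big\rangle+o_P(1).$$
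The gradient is homogeneous of degree $L-1$, so the inner product tends to $\varsigma^{L-1}k_{r_m}(x,x_i)$. The formula follows from $S_rk_{x_i}=k_r(\cdot,x_i)$. The bounds (2) are proved in Lemma 2. ∎

### C.3 Proof of Theorem 1

**(a) Upper bound.** Let $h=\sqrt{1-r}$. By (2) and (3),
$$V(S_rk_x)\le\frac Cn\sum_q\langle q\rangle^{d-1}e^{-chq}\le\frac C{nh^d}.\tag{6}$$
Decompose
$$S_r\hat f-f^*=S_r(\hat f-f^\circ)+(S_rf^\circ-f^\circ)+(f^\circ-f^*).$$
Let $\Omega$ be the event of Lemma 5. That lemma and (6) bound the first term at $x$ by $C(nh^d)^{-1/2}$ in $L^2(\Omega)$. By (4), the second is at most $Ch^\gamma$. The third is at most $C\epsilon^\gamma$, and $\epsilon^\gamma\le h^\gamma+(nh^d)^{-1/2}$.

We also have $\varsigma=\sum_m\lambda_mr_m$, so $1-\varsigma^{L-1}\le L\sum_m\lambda_mh_m^2$. Since $\|f^*\|_\infty\le C$ and $h_m^2\le h_m^\gamma$, Minkowski's inequality proves the bound on $\Omega$. The complement adds at most $C/n$ to the truncated risk, which is absorbed because $h_m\le1$. All bounds are uniform in $x$, so we may integrate against $Q$.

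**(b) Matching lower bound.** For uniform weights, $r_m=\varsigma=r$ and $1-r^2=(1-\rho)(1-1/M)$. Hence $h^2\asymp1-\rho$, and (a) gives the upper bound. For the lower bound, let $Q$ be a point mass at $x$. We use large constants $A_1,A_2,A_3$, chosen in this order.

*Case 1: $nh^{d+2\gamma}\ge A_2$.* By (2), choose $A_1\ge2$ so that $\beta_q(r)\le1/2$ whenever $\langle q\rangle\ge A_1/h$. Take
$$f^*=c_1h^{d+\gamma}\sum_{A_1/h\le\langle q\rangle\le2A_1/h}Z_q(x,\cdot).\tag{7}$$
For a small constant $c_1$, this function has Sobolev norm at most $B$. Moreover,
$$f^*(x)\asymp h^\gamma,\qquad \|f^*\|_2^2\asymp h^{d+2\gamma},\qquad 0\le S_rf^*(x)\le f^*(x)/2.$$

For $A_2$ large, we have $f^\circ=f^*$, so $\Omega$ always holds. Lemma 5, (6) and Markov's inequality then give $|S_r(\hat f-f^*)(x)|\le f^*(x)/4$ with probability at least $1/2$. On this event $f_{\rm wse}(x)\le3f^*(x)/4$. The risk is thus at least $ch^{2\gamma}$, which is the dominant term in this case.

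*Case 2: $nh^{d+2\gamma}<A_2$.* Put $b=A_3\max\{h,\epsilon\}$. For $n\ge C$, we have $b\le1$ and $r\ge1/2$. Let $w=w(S_rk_x)$ and
$$\varphi=\sum_{\langle q\rangle\le1/b}Z_q(x,\cdot)\Big/\sum_{\langle q\rangle\le1/b}d_q.$$
Then $\|\varphi\|_2^2\le Cb^d$ and $\|\varphi\|_H^2\le C/b$. By (2), $S_r\varphi(x)\ge1-C/A_3^2$. Furthermore,
$$\sum_iw_i\varphi(x_i)=S_r\varphi(x)-\langle R_XS_rk_x,\varphi\rangle_H.$$
By Lemma 4 and (3), the last term has second moment at most $C\epsilon/b\le C/A_3$.

For $A_3$ large, it follows that $\sum_iw_i\varphi(x_i)\ge1/2$ with probability at least $3/4$. Also $\sum_i\varphi(x_i)^2\le Cnb^d$ with probability at least $3/4$. On both events, Cauchy–Schwarz gives
$$|w|^2\ge\frac c{nb^d}\ge c'\min\Big\{1,\frac1{nh^d}\Big\}.$$
Now take $f^*=0$. Given $X$, the prediction is centered Gaussian with variance $\sigma^2r^{2L-2}|w|^2$. The risk is therefore at least $c\min\{1,(nh^d)^{-1}\}$. This suffices because $h^{2\gamma}\le A_2/(nh^d)$.

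**(c) Optimality.** The rate follows from (b). For the lower bound, compare the zero function with (7) at $h=n^{-1/(2\gamma+d)}$. The two sample distributions have Kullback–Leibler divergence at most $Cn\|f^*\|_2^2\le C$. The two functions differ at $x$ by at least $ch^\gamma$. The classical two-point bound (Tsybakov, 2009, Theorem 2.2) shows that every estimator errs by at least $ch^\gamma/2$, with probability at least $c'$, under one of them. ∎

### C.4 Proof of Proposition 3

Fix $x$. Take $t=c_0\epsilon$, with $c_0$ small enough that an input lies within $2t$ of $x$ with probability at most $1/(2n)$. For a constant $\eta\in(0,1)$, define
$$E_i=\{|x_i-x|\le\eta t,\ \ |x_j-x|>2t\text{ for all }j\ne i\}.$$
These events are disjoint, and their union has probability at least $c\eta^d$.

Write $\hat f=\sum_iy_iU_i$, where $U_i$ is the minimum-norm function with $U_i(x_j)=\mathbf 1\{i=j\}$. On $E_i$, comparison with the bump function (11) gives $\|U_i\|_H^2\le C/t$. By (12),
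$$|U_i(x)-1|^2\le\|U_i\|_H^2\,\|k_x-k_{x_i}\|_H^2\le C\eta.\tag{8}$$
Fix $\eta$ so that $U_i(x)\ge1/2$ on $E_i$. Condition on $X$ and on all noise variables except $\xi_i$. By Assumption 1, the conditional risk at $x$ is at least $\sigma_0^2/4$ on $E_i$. Summing over $i$ and integrating against $Q$ completes the proof. ∎

### C.5 Proofs of Corollaries 1–3

**Corollary 1.** The first claim follows from Theorem 1(a) and Markov's inequality.

For the second, keep the notation of C.4. Let $\hat f'$ interpolate the first $n-1$ samples. Then
$$\hat f(x)-y_n=\hat f'(x)-\hat f'(x_n)+(U_n(x)-1)(y_n-\hat f'(x_n)).$$
Condition on $y_n$ and on $x_n=z$, where $|z-x|\le\eta t$. By (3) and (12), $V(k_z)\le C$ and $V(k_x-k_z)\le C\eta$. The norm bound in Lemma 5 also gives $|f^\circ(x)-f^\circ(z)|\le C\sqrt\eta$.

Apply Lemma 5 to the first $n-1$ samples. For large $n$, with probability at least $3/4$,
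$$|\hat f'(z)|\le C,\qquad |\hat f'(x)-\hat f'(z)|\le C\sqrt\eta.$$
The event $E_n$ has conditional probability at least $1/2$. By (8), for a small fixed $\eta$, the event $E_n\cap\{|\hat f(x)-y_n|<1\}$ thus has conditional probability at least $1/4$. On it, all members predict $y_n$.

Given $x_n$, the label $y_n$ differs from $\operatorname{sign}f^*(x)$ with probability at least $(1-\|f^*\|_\infty)/2$. Integrating over $x_n$ and summing over the disjoint events $E_i$ bounds the probability that all members are wrong from below by a constant. Intersecting with the event of the first claim finishes the proof. ∎

**Corollary 2.** Apply Lemma 5 with $\sigma=0$ to the fixed function $f_v+f_s$, using its own Sobolev norm in place of $B$. By (3), the limits of the two ensembles are $(f_v+f_s)(x)$ and $r^{L-1}S_r(f_v+f_s)(x)$.

By (4), $|r^{L-1}S_rf_v(x)-f_v(x)|\le Ch^\gamma$. By Cauchy–Schwarz and (2), $|S_rf_s(x)|\le Ch^{-d/2}e^{-chq_s}$. Choose $\rho$ so that $h=A\log q_s/q_s$ for a large constant $A$. ∎

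**Corollary 3.** Here $1-r_1^2=t^2/((1-t)^2+t^2)$ and $r_2\le1/\sqrt2$. Hence $h_1\asymp t$ and $h_2\asymp1$. Theorem 1(a) bounds the square root of the risk by $C(t^\gamma+(nt^d)^{-1/2}+t)$, and $t\le t^\gamma$. ∎

### C.6 Proof of Theorem 2

Let $G$ denote $G_{L-1}$ at $r=1$, with eigenvalues $\nu_q$. The gradient with respect to the head does not depend on the head. All other gradients are linear in it. By Lemma 1, each run has the tangent kernel
$$k^\tau=G+\tau^2(k-G).$$
Since $k-G$ is positive semidefinite, the eigenvalues of $k^\tau$ satisfy $\max\{\nu_q,\tau^2\mu_q\}\le\mu_q^\tau\le\mu_q$.

The averaged head has covariance $\tau^2/M$ with each individual head. The inner product of their networks' gradients therefore tends to $G+\tau^2(k-G)/M$. The argument of C.2 shows that the members converge to the $k^\tau$-interpolant $\hat f$. It also shows that the WSE converges to $S\hat f$, where $S$ has multipliers
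$$\beta_q=\frac1M+\Big(1-\frac1M\Big)\frac{\nu_q}{\mu_q^\tau}.$$
By Lemma 2, $\beta_q\to1/M$ as $q\to\infty$, and $1-\beta_q\le\tau^2\mu_q/\nu_q\le C\tau^2\langle q\rangle^2$.

Lemmas 4 and 5 apply to $k^\tau$, with constants depending on $\tau$. Each fixed degree contributes $O(1/n)$ to (3), so $\limsup_nV(Sk^\tau_x)\le C/M^2$. By (4), the bias is at most $C\tau^\gamma+C\epsilon^\gamma$. The decomposition in C.3(a) gives the upper bound.

For the lower bound, repeat C.4 in the space of $k^\tau$. There $\|U_i\|^2\le C/(\tau^2t)$. Since $1-G(u)\le1-u$, we also have
$$\|k^\tau_x-k^\tau_z\|^2\le C(|x-z|^2+\tau^2|x-z|).$$
Once $t\le\tau^2$, inequality (8) therefore holds with a constant independent of $\tau$. ∎

### C.7 Auxiliary Lemmas

**Lemma 1 (Wide networks).** Let the coordinate pairs of $(\theta,\theta')$ be independent standard bivariate Gaussians, with correlation $r_\ell\in[0,1]$ in layer $\ell$. Fix $x,x'$, and put $G_0=u$ and $G_\ell=\kappa_1(r_\ell G_{\ell-1})$. As $N\to\infty$, the following hold in probability.

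(a) $F_\theta(x)=O_P(1)$, and
$$\big\langle\nabla_{W^\ell}F_\theta(x),\nabla_{W^\ell}F_{\theta'}(x')\big\rangle\to G_{\ell-1}\prod_{i=\ell}^{L-1}r_{i+1}\kappa_0(r_iG_{i-1}).$$

(b) If $\delta_N\to0$, then $\sup_{|\Delta|\le\delta_N\sqrt N}|\nabla F_{\theta+\Delta}(x)-\nabla F_\theta(x)|\to0$.

By homogeneity, (b) remains true after each layer is rescaled by a fixed positive constant.

*Proof.* Primes refer to $(\theta',x')$. Let $p^\ell=W^\ell z^{\ell-1}$ and $\Gamma^\ell=\operatorname{diag}(\mathbf 1\{p^\ell>0\})$. Backpropagation reads
$$b^L=1,\qquad a^\ell=(W^{\ell+1})^\top b^{\ell+1},\qquad b^\ell=\sqrt{2/N}\,\Gamma^\ell a^\ell,\qquad \nabla_{W^\ell}F=b^\ell(z^{\ell-1})^\top.$$

(a) For standard Gaussians $(p,p')$ of correlation $t$, we have $2\mathbb P(p>0,p'>0)=\kappa_0(t)$ and $2\mathbb E[p_+p'_+]=\kappa_1(t)$. Given the earlier layers, the coordinate pairs of $(p^\ell,p'^\ell)$ are i.i.d. Gaussian. The law of large numbers yields $|z^\ell|\to1$ and $\langle z^\ell,z'^\ell\rangle\to G_\ell$. In particular, $F_\theta(x)=O_P(1)$.

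Let $E_\ell$ have two orthonormal columns whose span contains $z^\ell$ and $z'^\ell$. Let $\mathcal F$ be generated by all the products $W^{\ell+1}E_\ell$ and $W'^{\ell+1}E_\ell$. Gaussian conditioning allows us to write
$$W^{\ell+1}=W^{\ell+1}E_\ell E_\ell^\top+\tilde W^{\ell+1}(I-E_\ell E_\ell^\top),$$
and likewise with primes. Here the pairs $(\tilde W^{\ell+1},\tilde W'^{\ell+1})$ are fresh copies independent of $\mathcal F$.

Put $\zeta^\ell=(\tilde W^{\ell+1})^\top b^{\ell+1}$. We prove the following by downward induction from $\ell=L-1$, for both networks:

1. $|a^\ell-\zeta^\ell|=o_P(\sqrt N)$.
2. $|b^\ell|\to1$ and $\langle b^\ell,b'^\ell\rangle\to\prod_{i=\ell}^{L-1}r_{i+1}\kappa_0(r_iG_{i-1})$.
3. $\langle e,b^\ell\rangle\to0$ for every $\mathcal F$-measurable $e$ with $|e|=O_P(1)$.

We have
$$a^\ell-\zeta^\ell=E_\ell\big[(W^{\ell+1}E_\ell)^\top b^{\ell+1}-E_\ell^\top\zeta^\ell\big].$$
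The second term in brackets is $O_P(1)$. The first is $O_P(1)$ if $\ell=L-1$. Otherwise it is $o_P(\sqrt N)$, by claim 3 at level $\ell+1$. This proves claim 1.

Given $\mathcal F$ and the fresh matrices above layer $\ell+1$, the coordinate pairs of $(\zeta^\ell,\zeta'^\ell)$ are i.i.d. centered Gaussians. Their variances are $|b^{\ell+1}|^2$ and $|b'^{\ell+1}|^2$, and their covariance is $r_{\ell+1}\langle b^{\ell+1},b'^{\ell+1}\rangle$. The gates are $\mathcal F$-measurable. Claim 2 follows from the law of large numbers, and claim 3 from a conditional variance of order $1/N$. This proves (a).

(b) We may assume $\delta_N>0$. All weight matrices have operator norm $O_P(\sqrt N)$. By induction, and uniformly in $\Delta$, the perturbation changes $z^\ell$ by $O_P(\delta_N)$ and $p^\ell$ by $O_P(\delta_N\sqrt N)$. The number of gates that change in layer $\ell$ is therefore at most
$$\#\{i:|p_i^\ell|\le\sqrt{\delta_N}\}+O_P(\delta_NN)=o_P(N).$$
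By claim 1 and $\sum_i(\zeta_i^\ell)^4=O_P(N)$, the restriction of $a^\ell$ to any set of this size has norm $o_P(\sqrt N)$. Downward induction in the backpropagation equations shows that each $b^\ell$ changes by $o_P(1)$. ∎

**Lemma 2 (Spectrum).** We have $k_r=\sum_jc_j(r)u^j$ with $0\le c_j(r)\le r^jc_j(1)$. For $j\ge1$, moreover, $c_j(r)\le r^{j+L-2}c_j(1)$. The eigenvalues of $k$, and of $G=G_{L-1}$ at $r=1$, satisfy
$$\mu_q\asymp\langle q\rangle^{-d-1},\qquad \nu_q\asymp\langle q\rangle^{-d-3},$$
and (2) holds.

*Proof.* *Coefficients.* The functions $\kappa_0,\kappa_1$ have nonnegative Maclaurin coefficients. Hence (1) is a power series in $(r,u)$ with nonnegative coefficients. By induction, every monomial $r^iu^j$ with $j\ge1$ in $G_\ell$ or in $\kappa_0(rG_{\ell-1})$ has $i\ge j+\ell-1$. Substituting in (1) gives $i\ge j+L-2$. This proves the coefficient bounds.

*Eigenvalues of powers.* Under the uniform measure, $u$ has the $\mathrm{Beta}(d/2,d/2)$ law. The Funk–Hecke and Rodrigues formulas show that the eigenvalue $e_{jq}$ of $u^j$ in degree $q$ vanishes for $q>j$. For $q\le j$,
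$$e_{jq}=\frac{(d/2)_j}{(d)_j}\prod_{i=0}^{q-1}\frac{j-i}{j+d+i},$$
where $(\cdot)_j$ is the rising factorial. The first factor is of order $\langle j\rangle^{-d/2}$. The $i$th factor of the product lies between $e^{-(d+2i)/(j-i)}$ and $e^{-(d+2i)/(j+d+i)}$. Thus
$$e_{jq}\le C\langle j\rangle^{-d/2}e^{-c\langle q\rangle^2/\langle j\rangle},\qquad e_{jq}\ge c\langle j\rangle^{-d/2}\ \text{ if }j\ge\langle q\rangle^2.\tag{9}$$
For $b_j\ge0$ and fixed $a<d/2$, summation over dyadic blocks gives
$$\sum_{J\le\langle j\rangle<2J}b_j\le AJ^a\ \text{ for all }J\ge1\quad\Longrightarrow\quad\sum_jb_je_{jq}\le CA\langle q\rangle^{2a-d}.\tag{10}$$

*Decay.* Suppose that $b(u)=\sum_jb_ju^j$ has $b_j\ge0$ and $b(1)-b(u)\asymp\sqrt{1-u}$. Evaluating at $u=1-1/J$ gives $\sum_jb_j\min\{1,j/J\}\asymp J^{-1/2}$. In particular, $\sum_{j\ge J}b_j\le CJ^{-1/2}$. The indices outside $[J/A,AJ]$ then contribute at most $C(AJ)^{-1/2}$ to the former sum. Taking $A$ large and rescaling $J$ gives $\sum_{J\le j\le CJ}b_j\ge cJ^{-1/2}$.

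At $r=1$ we have $1-G_\ell\asymp1-u$, because $1/2\le\kappa_1'\le1$ on $[0,1]$. Also $1-\kappa_0(t)\asymp\sqrt{1-t}$. The preceding paragraph therefore applies to $b=k$, and to $b=uG'(u)=u\prod_{i=1}^{L-1}\kappa_0(G_{i-1})$. Now (9) and (10), with $a=-1/2$ and $a=-3/2$, give the orders of $\mu_q$ and $\nu_q$.

*The filter.* The coefficient bounds give $0\le\beta_q(r)\le1$ and $c_j(r)\le Ce^{-h^2\langle j\rangle}c_j(1)$. Use half of the exponent in (9), together with
$$h^2\langle j\rangle+\frac{c\langle q\rangle^2}{2\langle j\rangle}\ge c'h\langle q\rangle.$$
Summing as in (10) with the other half gives $\mu_q(r)\le Ce^{-c'hq}\mu_q$.

Finally, $k_r(u)$ is convex in $r$, and $\kappa_0'(t)\le(1-t)^{-1/2}$ on $[0,1)$. Differentiating (1) gives
$$k_1(u)-k_r(u)\le h^2\,\partial_rk_r(u)\big|_{r=1}\le Ch^2(1-u)^{-1/2}.$$
At $u=1-1/(4J)$, this yields $\sum_{j\le2J}(c_j(1)-c_j(r))\le Ch^2J^{1/2}$. Since $d\ge2$, we may apply (10) with $a=1/2$. We obtain $\mu_q-\mu_q(r)\le Ch^2\langle q\rangle^{1-d}$, which completes (2). ∎

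**Lemma 3 (A Hardy inequality for arbitrary nodes).** Let $s=(d+1)/2$. Suppose that $f\in H^s$ vanishes on a nonempty finite set $Y\subset\mathbb S$, and put $\delta(z)=\operatorname{dist}(z,Y)$. For every $\epsilon>0$,
$$\int\frac{f^2}{\delta^2}\le C\int_{\delta>\epsilon}\frac{f^2}{\delta^2}+C\epsilon^{d-1}\|f\|_{H^s}^2,$$
where $C$ depends only on $d$.

*Proof.* We first work in $\mathbb R^d$, with $\delta$ the sup-norm distance to $Y$, truncated at one. Take a grid of side $t\le1/8$, and let $D$ be a grid cube meeting $\{\delta\le t\}$. For $z\in D$, the cube centered at $z$ with half-side $\delta(z)$ lies in $5D$ and contains a zero of $f$. Morrey's inequality on this cube, with exponent $p=3d/2$, gives
$$\frac{|f(z)|}{\delta(z)}\le C\big[\mathcal M(|\nabla f|^p\mathbf 1_{5D})(z)\big]^{1/p},$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. It is bounded on $L^{4/3}$, so $\|f/\delta\|_{L^{2d}(D)}\le C\|\nabla f\|_{L^{2d}(5D)}$.

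Apply Hölder's inequality and the Sobolev embedding $H^s\subset W^{1,2d}$, rescaled to $5D$:
$$\int_D\frac{f^2}{\delta^2}\le Ct^{d-1}\|\nabla f\|^2_{L^{2d}(5D)}\le Ct^{-2}\int_{5D}f^2+Ct^{d-1}|f|^2_{H^s(5D)}.$$
Here $|\cdot|_{H^s}$ is the top-order Sobolev or Slobodeckij seminorm. The cubes $5D$ have bounded overlap and lie in $\{\delta\le4t\}$. Hence
$$I:=\int_{\delta\le t}\frac{f^2}{\delta^2}\le C_0t^{-2}\int_{\delta\le4t}f^2+Ct^{d-1}\|f\|_{H^s}^2<\infty.$$
For $\eta<1$,
$$t^{-2}\int_{\delta\le4t}f^2\le\eta^2I+16\int_{\delta>\eta t}\frac{f^2}{\delta^2}.$$
Choose $\eta$ with $C_0\eta^2\le1/2$, put $t=\epsilon/\eta$, and absorb the term in $I$. This proves the inequality for $\epsilon\le\eta/8$. At $\epsilon=\eta/8$ it bounds the left side by $C\|f\|_{H^s}^2$, which covers larger $\epsilon$.

On $\mathbb S$, multiply $f$ by a smooth partition of unity subordinate to two stereographic charts. Each piece still vanishes on $Y$. On its support, the truncated distance in the chart is comparable to $\delta$, uniformly in $Y$. Apply the Euclidean inequality to each piece, with threshold a sufficiently large constant multiple of $\epsilon$, and add. ∎

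**Lemma 4 (Stability of the weights).** For inputs as in Definition 1 and every fixed $v\in H$,
$$\mathbb E\|R_Xv\|_H^2\le C\epsilon V(v),\qquad \mathbb E|w(v)|^2\le CV(v).$$

*Proof.* *Preliminaries.* Let points $z_i$ be pairwise at least $t$ apart, where $0<t\le2$. Fix a smooth function $\chi$ supported in the open ball of radius $1/2$, with $\chi(0)=1$. For a vector $a$, put $\psi=\sum_ia_i\chi((\cdot-z_i)/t)$. The supports are disjoint, so $\|\psi\|_{H^j}^2\le Ct^{d-2j}|a|^2$ for $j=0$ and $j=d+1$. Interpolating between these gives
$$\|\psi\|_2^2\le Ct^d|a|^2,\qquad \|\psi\|_H^2\le Ct^{-1}|a|^2.\tag{11}$$
Since $1-u=|x-z|^2/4$, the proof of Lemma 2 also gives
$$\|k_x-k_z\|_H^2=2(k(1)-k(u))\le C|x-z|.\tag{12}$$

For a nonempty finite set $Y$, let $P_Y(z)=\|R_Yk_z\|_H$. This is the largest value at $z$ of a function of unit norm vanishing on $Y$. By (11) and (12),
$$P_Y(z)^2\asymp\operatorname{dist}(z,Y).\tag{13}$$
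Adding a node $z$ to $Y$ enlarges the span of the kernel functions by the orthogonal direction $R_Yk_z$. Let $e=R_Yv$, and let $w_z$ be the weight of the new node. Then
$$w_z=\frac{e(z)}{P_Y(z)^2},\qquad \|R_Yv\|_H^2-\|R_{Y\cup\{z\}}v\|_H^2=\frac{e(z)^2}{P_Y(z)^2}.\tag{14}$$

Split $v=v_0+v_1$, where $v_0$ contains the degrees with $\langle q\rangle\le1/\epsilon$. Put $g=\sum_q\mu_q^{-1}\Pi_qv_0$. Then
$$\langle v_0,f\rangle_H=\int gf,\qquad V(v)\asymp\epsilon^d\|g\|_2^2+\epsilon^{-1}\|v_1\|_H^2.$$

*Step 1: the residual.* Let $X_j$ be the first $j$ inputs, and let $\mathcal E_j=\mathbb E\|R_{X_j}v_0\|_H^2=\mathbb E\int g\,R_{X_j}v_0$. The lower bound on the density and (13) give $\mathbb EP_{X_j}(z)^2\le Cj^{-1/d}$. By Cauchy–Schwarz and (14),
$$\mathcal E_j^2\le\mathbb E\int\frac{(R_{X_j}v_0)^2}{P_{X_j}^2}\cdot\mathbb E\int g^2P_{X_j}^2\le C(\mathcal E_j-\mathcal E_{j+1})\,j^{-1/d}\|g\|_2^2.$$
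As long as $\mathcal E_{j+1}>0$, it follows that $\mathcal E_{j+1}^{-1}-\mathcal E_j^{-1}\ge cj^{1/d}/\|g\|_2^2$. Since $\mathcal E_1\le C\|g\|_2^2$, summing yields $\mathcal E_j\le Cj^{-1-1/d}\|g\|_2^2$. Also $\|R_{X_j}v_1\|_H\le\|v_1\|_H$. Therefore
$$\mathbb E\|R_{X_j}v\|_H^2\le C\epsilon V(v)\qquad\text{for }j\in\{n-1,n\}.\tag{15}$$

*Step 2: isolated inputs.* Let $\mathcal I$ index the inputs at distance greater than $\epsilon$ from all the others. Form $\psi$ on these inputs, with $t=\epsilon$ and $a_i=w_i(v)$. It vanishes at the remaining inputs, so
$$\sum_{i\in\mathcal I}w_i^2=\langle v-R_Xv,\psi\rangle_H=\int g\psi+\langle v_1-R_Xv,\psi\rangle_H.$$
Cauchy–Schwarz and (11) give
$$\sum_{i\in\mathcal I}w_i^2\le C\epsilon^d\|g\|_2^2+C\epsilon^{-1}\big(\|v_1\|_H^2+\|R_Xv\|_H^2\big).$$
By (15), the expectation is at most $CV(v)$.

*Step 3: all inputs.* Put $e=R_{X_{n-1}}v$ and $\delta=\operatorname{dist}(\cdot,X_{n-1})$. Exchangeability, (13), (14) and the bounds on the density give
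$$\mathbb E|w|^2\asymp n\,\mathbb E\int\frac{e^2}{\delta^2},\qquad \mathbb E\sum_{i\in\mathcal I}w_i^2\asymp n\,\mathbb E\int_{\delta>\epsilon}\frac{e^2}{\delta^2}.$$
The function $e$ vanishes on $X_{n-1}$, so Lemma 3 applies. Since $n\epsilon^{d-1}=\epsilon^{-1}$, Step 2 and (15) give
$$\mathbb E|w|^2\le C\,\mathbb E\sum_{i\in\mathcal I}w_i^2+C\epsilon^{-1}\mathbb E\|e\|_H^2\le CV(v).\qquad∎$$

**Lemma 5 (Linear functionals of the interpolant).** Under Definition 1, put $\bar\gamma=\min\{\gamma,1\}$. Then $\|f^*-f^\circ\|_\infty\le C\epsilon^\gamma$ and $\|f^\circ\|_H^2\le C\epsilon^{\bar\gamma-1}$. The event
$$\Omega=\Big\{\sum_i(f^*-f^\circ)(x_i)^2\le\epsilon^\gamma\Big\}$$
has probability at least $1-C/n$. For every fixed $v\in H$,
$$\mathbb E\big[\mathbf 1_\Omega\langle v,\hat f-f^\circ\rangle_H^2\big]\le C(\sigma^2+\epsilon^{\bar\gamma})V(v).$$

*Proof.* Put $f^\perp=f^*-f^\circ$. Summing over degrees gives
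$$\|f^\perp\|_\infty^2\le C\epsilon^{2\gamma},\qquad n\|f^\perp\|_2^2\le C\epsilon^{2\gamma},\qquad \|f^\circ\|_H^2\le C\max\{1,\epsilon^{2\gamma-1}\}.$$
These imply the two norm bounds.

For some $b=C\epsilon^{2\gamma}$, the sum $T=\sum_if^\perp(x_i)^2$ has independent terms in $[0,b]$ and mean at most $b$. Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb Ee^{T/b}\le e^2$. Thus $\mathbb P(\Omega^c)\le\exp(2-c\epsilon^{-\gamma})\le C/n$.

With $w=w(v)$,
$$\langle v,\hat f-f^\circ\rangle_H=\sum_iw_i\xi_i+\sum_iw_if^\perp(x_i)-\langle R_Xv,f^\circ\rangle_H.$$
The first term has second moment at most $\sigma^2\mathbb E|w|^2$. On $\Omega$, the square of the second is at most $\epsilon^\gamma|w|^2$. The square of the third is at most $C\epsilon^{\bar\gamma-1}\|R_Xv\|_H^2$. Lemma 4 bounds all three. ∎

## References

- S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
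- J. Ash, R. Adams. On warm-starting neural network training. NeurIPS, 2020.
- Y. Avidan, Q. Li, H. Sompolinsky. Connecting NTK and NNGP. arXiv:2309.04522, 2023.
- A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. COLT, 2022.
- L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- E. Epperly, E. Moreno. Kernel quadrature with randomly pivoted Cholesky. arXiv:2306.03955, 2023.
- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.
- P. Hajłasz. Pointwise Hardy inequalities. Proc. Amer. Math. Soc. 127, 1999.
- Y. Hao, X. Pan, H. Zhang, C. Ye, R. Pan, T. Zhang. Understanding overadaptation in supervised fine-tuning: The role of ensemble methods. arXiv:2506.01901, 2025.
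- A. Ito, M. Yamada, D. Chijiwa, A. Kumagai. Do we really need permutations? Impact of model width on linear mode connectivity. ICLR, 2026.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
- D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. IMA J. Numer. Anal., 2024.
- Y. Lin, L. Tan, Y. Hao, H. N. Wong, H. Dong, W. Zhang, Y. Yang, T. Zhang. Spurious feature diversification improves out-of-distribution generalization. ICLR, 2024.
- A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT, 2019.
- A. Ramé et al. Diverse weight averaging for out-of-distribution generalization. NeurIPS, 2022.
- A. Ramé et al. WARM: On the benefits of weight averaged reward models. arXiv:2401.12187, 2024.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
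- M. Wortsman et al. Model soups: Averaging weights of multiple fine-tuned models improves accuracy without increasing inference time. ICML, 2022a.
- M. Wortsman et al. Robust fine-tuning of zero-shot models. CVPR, 2022b.
- G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.
- K. Zaman, L. Choshen, S. Srivastava. Fuse to forget: Bias reduction and selective memorization through model fusion. arXiv, 2023.
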